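# Contamination-Free Causal Estimation with Several Continuous Treatments: Minimax Rates and the Limits of Propensity Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract**

With several continuous treatments, each regression coefficient is contaminated by the effects of the other doses. We ask how accurately *any* common convex average of the marginal effects can be estimated when the researcher may choose the weights. Let doses and covariates have total dimension $q$, and let $s$ be the sum of the Hölder orders of their density and of the outcome regression. With two or more doses, no weighting rule based on the design can beat the rate $n^{-1/2}\vee n^{-2s/(2s+q)}$. This covers every form of propensity trimming and overlap weighting. We then construct an estimator that replaces $q$ by $q-1$, using weights that differ from prescribed ones by a vanishing relative amount. Both rates are attained, and are optimal up to logarithms, when the density is at least as smooth as the regression. Without that ordering, root-$n$ normal inference remains possible when $2s>q-1$ and impossible when $2s<q-1$.

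JEL Codes: C13, C14, C21

Keywords: contamination bias, continuous treatments, average derivatives, minimax rates, debiased machine learning

## 1 Introduction

Many policies set several intensities at once, such as class size and teacher pay, or a price and a subsidy. With a single dose, the partially linear coefficient of Robinson (1988) is a convex average of marginal effects, however nonlinear the response (Yitzhaki, 1996; Angrist and Krueger, 1999). With several treatments this protection is lost. Goldsmith-Pinkham, Hull, and Kolesár (2024) (GPHK) show that each coefficient then loads on the effects of the other treatments, and they propose corrections for discrete arms. Çetin (2025) carries their program to continuous and vector-valued doses. That paper combines orthogonal scores with a trimmed estimand, the GOATE, and assumes that the nuisance functions are learned faster than $n^{-1/4}$. It leaves open when contamination can be removed at the root-$n$ rate, and how much a change of target population can help.

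Related work fixes the weights first. Powell, Stock, and Stoker (1989), Newey and Stoker (1993), and Hirshberg and Wager (2021) give root-$n$ theory for weighted average derivatives. In the spirit of Crump *et al.* (2009), Hines, Diaz-Ordaz, and Vansteelandt (2023) and Yu (2026) study optimally weighted derivative effects. Robins *et al.* (2008, 2009, 2017) find rates of the form $n^{-2s/(2s+p)}$ for particular functionals of $p$-dimensional nuisances. None of these papers optimizes the rate over the estimand as well as the estimator.

This paper carries out that optimization and makes three contributions.

First, we prove a lower bound that holds for *every* rule selecting common weights from the distribution and realized values of the doses and covariates. With one dose, a good rule reduces the effective dimension from $q$ to $q-1$. With two or more doses, no rule does. The obstruction is the existence of compactly supported divergence-free vector fields in the plane.

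Second, we show that the lost dimension can be recovered. Our estimator is a min–max of debiased estimators indexed by pairs of directions in dose space. It estimates a common convex average whose weights depend on the response surface but are within a factor $1+o(1)$ of weights chosen in advance. When $2s>q-1$, it is asymptotically normal with the usual efficient variance. In particular, for $q-1<2s<q$ it delivers Wald inference although no design-weighted average is uniformly root-$n$ estimable.

Third, we show that no weights of any kind do better. The root-$n$ thresholds hold for all smoothness orders. Below the thresholds, the bounds match up to logarithms when the density is at least as smooth as the regression, which includes the case of a common order.

Several tools are borrowed. The bias corrections are higher-order influence function constructions in the sense of Robins *et al.* (2008, 2017) and Liu *et al.* (2017), built on the twicing kernels of Newey, Hsieh, and Robins (2004). Smoothing along a flat direction appears in Hristache, Juditsky, and Spokoiny (2001). Pairs of commuting smoothers appear in Goldenshluger and Lepski (2009), and our way of combining them is a Boolean sum (Gordon, 1971). The random-sign mixtures follow Robins *et al.* (2009), and Theorem 6.1(i) adapts their bound. The new elements are the lower bound over all weighting rules and the conversion of directional bias into a small change of weights.

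Section 2 defines the problem. Section 3 develops the scores and smoothers, and Section 4 relates the problem to the GPHK corrections. Section 5 gives the estimator, Section 6 states the main results, and Section 7 concludes. Complete proofs are in Appendix A.

## 2 Setup and Assumptions

We observe $n$ i.i.d. copies of $(Y,X)$, where $X=(D,W)\in\mathcal X=[0,1]^q$ and $q\ge2$. The first $K\ge1$ coordinates are the doses $D$. The remaining $q-K\ge0$ are covariates. Write $f$ for the density of $X$ and $m(x)=E[Y\mid X=x]$. Under unconfoundedness, the dose gradient $\nabla_Dm\in\mathbb R^K$ is the vector of conditional average marginal effects. For a unit vector $e\in\mathbb R^K$, let $\partial_em=e^\top\nabla_Dm$.

We write $\|\cdot\|_{C^t}$ for the Hölder norm. For integer $t$, it is the norm of $t$ times continuously differentiable functions.

**Assumption 2.1 (Smoothness).** *For known $\alpha>0$, $\beta\ge1$, and $L\ge2$, we have $|Y|\le1$, $\|f\|_{C^\alpha}\le L$, and $\|m\|_{C^\beta}\le L$.*

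**Assumption 2.2 (Overlap on a region).** *We have $f\ge1/L$ on a known nonempty open set $U$ whose closure lies in $(0,1)^q$.*

Let $\mathcal P$ be the resulting model. Overlap may fail arbitrarily outside $U$. Set

$$s=\alpha+\beta,\qquad \rho_n(p)=n^{-1/2}\vee n^{-2s/(2s+p)} .$$

For a probability measure $\omega$ on $\mathcal X$, define

$$\theta_\omega=\int\nabla_Dm\,d\omega,\qquad \mathcal C(m)=\{\theta_\omega:\omega\text{ a probability measure}\}.$$

We identify a measure with its Lebesgue density when it has one. The members of $\mathcal C(m)$ are the *contamination-free* summaries: coordinate $k$ averages only the effect of dose $k$, and all coordinates describe the same population.

**Proposition 2.1 (No reversal for any contrast).** *A vector $\theta$ belongs to $\mathcal C(m)$ if and only if $\min_x\partial_em(x)\le e^\top\theta\le\max_x\partial_em(x)$ for every unit vector $e$.*

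*Proof.* The set $\mathcal C(m)$ is the convex hull of the compact set $\nabla_Dm(\mathcal X)$. Apply the separating hyperplane theorem. □

This is a vector version of the sign-preservation requirement of Blandhol *et al.* (2022); see also Poirier and Słoczyński (2024).

A *design rule* is any measurable choice of weights $\omega=\omega_n(f,X_1,\dots,X_n)$. It may use the unknown density and need not be smooth in any sense. We study two minimax risks:

$$R_n^{\rm des}=\inf_{\omega_n,\hat\theta}\ \sup_{P\in\mathcal P}\big(E|\hat\theta-\theta_{\omega_n}|^2\big)^{1/2},\qquad 
R_n^{\rm all}=\inf_{\hat\theta}\ \sup_{P\in\mathcal P}\big(E\,\mathrm{dist}(\hat\theta,\mathcal C(m))^2\big)^{1/2}.$$

The first infimum includes all design rules. Clearly $R_n^{\rm all}\le R_n^{\rm des}$.

Our estimator starts from a population that the researcher wishes to describe.

**Assumption 2.3 (Reference weights).** *The probability density $\phi\in C_c^\infty(U)$ satisfies $|\nabla\phi|\le C\phi(1+\log^2\phi)$ wherever $\phi>0$.*

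An example is the normalization of $e^{-1/g}\mathbf 1\{g>0\}$, where $g$ is smooth and $\{g\ge0\}$ is a compact subset of $U$. Smooth trimming is therefore allowed.

**Remark 2.1 (Conventions).** Constants $c,C>0$ may depend on the fixed model parameters, on $\phi$, and on fixed tuning constants. They do not depend on $n$ or $P$, and $n$ is taken sufficiently large. We write $a\lessapprox b$, or $a=\widetilde O(b)$, if $|a|\le C(\log n)^Cb$. An event is *negligible* if its probability is $O(n^{-t})$ for every $t$, uniformly over $\mathcal P$.

## 3 Orthogonal Scores and Directional Smoothers

### 3.1 The score and the effect of a small reweighting

Integration by parts gives $\theta_\phi=-\int m\nabla_D\phi$. The efficient influence function of this linear functional of $m$ is

$$\varphi(Y,X)=-\frac{\nabla_D\phi(X)}{f(X)}\{Y-m(X)\}.\tag{1}$$

When the nuisances are rough, estimators based on (1) have a bias larger than $n^{-1/2}$. Such a bias need not be contamination, because it may equal the effect of a slight change of population. The size of bias that can be absorbed in this way is governed by

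$$V(e)=\int\phi\,|\partial_em-e^\top\theta_\phi|,\qquad V_*=\min_{|e|=1}V(e).$$

**Lemma 3.1 (Reweighting).** *If $\delta\le1/2$ and $b\in\mathbb R^K$ satisfies $|b|\le\delta V_*$, there is a probability density $\omega$ with $|\omega-\phi|\le2\delta\phi$ and $\theta_\omega=\theta_\phi+b$.*

*Proof.* The set $\{\int\phi g(\nabla_Dm-\theta_\phi):\|g\|_\infty\le\delta\}$ is compact and convex, with support function $\delta V$. It therefore contains $b$. For a corresponding $g$, take $\omega=\phi(1+g-\int\phi g)$. □

The difficult responses are thus those with a nearly constant effect in some unknown direction. They include those in which one dose has no effect, or two doses have equal effects. Such responses can be smoothed over long distances in that direction.

### 3.2 Smoothers for pairs of directions

Fix an even kernel $\kappa\in C_c^\infty(\mathbb R^q)$ with integral one and vanishing moments of orders $1,\dots,N$, where $N$ is a large constant. Let $\kappa_h=h^{-q}\kappa(\cdot/h)$ and $r=(\log n)^{-2}$. Regarding $e$ as a vector in $\mathbb R^q$, define

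$$Q_hg=g-\kappa_h*g,\qquad A_h=I-Q_h^2,\qquad S_eg(x)=\int_{-1/2}^{1/2}g(x+rte)\,dt .$$

The operator $S_eA_h$ averages over a tube of length about $r$ and width about $h$. Given a volume $v$ equal to a negative power of $n$, set $h_1=v^{1/q}$ and $h=(v/r)^{1/(q-1)}$. Our smoothers are

$$T_0=A_{h_1},\qquad T_{ee'}=I-Q_{h_1}^2(I-S_eA_h)(I-S_{e'}A_h).\tag{2}$$

All these operators are convolutions, so they commute. Put $\bar\phi=\phi+1/n$.

**Lemma 3.2 (Bias of the smoothers).** *Let $\Gamma$ be supported within distance $Cr$ of the support of $\phi$. Suppose that $\|\Gamma\|_{C^\alpha}\lessapprox1$ and $|\Gamma|\le\delta\bar\phi$ for some $\delta\le1$.*

*(i) We have $\int\Gamma(I-T_0)m=\widetilde O(v^{s/q})$.*

*(ii) There is a function $G$, supported in $U$ and not depending on $m$, such that $\int G=0$, $|G|\le\delta\bar\phi$, and*

$$\int\Gamma(I-T_{ee'})m=\int G\,\partial_em+\widetilde O(v^{s/(q-1)}).$$

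*(iii) Consequently,*

$$\Big|\int\Gamma(I-T_{ee'})m\Big|\le\delta\min\{V(e),V(e')\}+\widetilde O\big(v^{s/(q-1)}+n^{-1}\big).$$

*Proof.* See Appendix A.2. □

The minimum in (iii) means that a pair is accurate as soon as either of its directions is flat.

## 4 Mappings to ATE, EW, and CW

Each of the three GPHK corrections has a counterpart for doses.

### 4.1 Average effects

The counterpart of the average treatment effect is the average partial effect, $\omega=f$. The GOATE multiplies $f$ by the indicator that the conditional dose density exceeds a threshold. Density weighting takes $\omega\propto f^2$. All three are design rules, and they remain so if a threshold is tuned on the observed doses and covariates.

### 4.2 One dose at a time (EW)

Let $X_{-k}$ collect the covariates and all doses other than $D_k$. The ratio

$$\frac{E[\mathrm{Cov}(Y,D_k\mid X_{-k})]}{E[\mathrm{Var}(D_k\mid X_{-k})]}$$

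is a convex average of $\partial_km$. Its nuisances have only $q-1$ arguments, which is why the case $K=1$ gains a dimension. The weights vary with $k$, however. If $\partial_1m=\partial_2m$ everywhere and this common effect is heterogeneous, the two ratios can differ. The resulting vector then lies outside $\mathcal C(m)$.

### 4.3 Common weights (CW)

For discrete arms, GPHK restore comparability with a common function of the propensity scores. One might hope for a dose analogue that keeps the rate of EW. Theorem 6.1(ii) shows that none exists. Theorem 6.2 obtains comparability at that rate by leaving the class of design rules.

## 5 Min–Max Estimator & Algorithm

The algorithm takes a target dimension $p\in\{q-1,q\}$. The choice $p=q-1$ gives the new estimator. The choice $p=q$ gives a benchmark estimator of $\theta_\phi$ itself.

**Algorithm 1 (Min–max debiased estimation).**

*Initialize.* Use one of two tuning regimes.

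- **Regime A ($2s>p$).** Fix $0<\epsilon\le2\alpha/(2\alpha+q)$ with $(1-\epsilon)s/p>1/2$. Set $v=n^{\epsilon-1}$ and $J=\lceil2/\epsilon\rceil$.
- **Regime B ($2s\le p$ and $\alpha\ge\beta$).** Set $v=n^{-2p/(2s+p)}$, $J=3$, $h_2=(v/n)^{1/(2q)}$, and $h_3=n^{-1/q}$.

Form a pilot fold and folds $1,\dots,J$, each of size $\lfloor n/\log n\rfloor$. The remaining observations form fold $0$. Denote the empirical measures by $\mathbb P_*,\mathbb P_1,\dots,\mathbb P_J,\mathbb P_0$.

*Step 1: Nuisance estimation.* With $H=n^{-1/(2\alpha+q)}$, set

$$\hat f(x)=\mathbb P_*[\kappa_H(x-X)]\vee\frac1{2L},\qquad \hat m(x)=\frac{\mathbb P_*[Y\kappa_H(x-X)]}{\hat f(x)} .$$

Define signed measures $\hat\Delta_j$ by $\int g\,d\hat\Delta_j=\int g\,dx-\mathbb P_j[g/\hat f]$.

*Step 2: Score evaluation.* Fix a dose $k$ and a smoother $T$ from (2), and put $\gamma=\gamma_0=-\partial_k\phi$. In Regime A, compute

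$$\gamma_{j+1}=T(\gamma_j\hat\Delta_j),\qquad \hat\theta_k(T)=\sum_{j=0}^J\mathbb P_j[\gamma_jY/\hat f].\tag{3}$$

In Regime B, let $\gamma_1=T(\gamma\hat\Delta_1)$ and $\gamma_j=\gamma\prod_{l=1}^j(A_{h_j}\hat\Delta_l)$ for $j=2,3$. Compute

$$\hat\theta_k(T)=\int\gamma\hat m+\sum_{j=0}^3\mathbb P_0[\gamma_j(Y-\hat m)/\hat f].\tag{4}$$

*Step 3: Aggregation.* If $p=q$, report $\hat\theta_k=\hat\theta_k(T_0)$. If $p=q-1$, take a $1/n$-net $\mathcal E$ of the unit sphere of $\mathbb R^K$ with $O(n^{K-1})$ points, and report

$$\hat\theta_k=\min_{e\in\mathcal E}\ \max_{e'\in\mathcal E}\ \hat\theta_k(T_{ee'}),\qquad k=1,\dots,K.\tag{5}$$

**Remark 5.1 (Why a min–max).** The flattest direction indexes an accurate row and an accurate column of the array in (5). The row bounds the min–max from above, and the column bounds it from below. Neither that direction nor $V_*$ has to be estimated.

## 6 Asymptotic Theory & Inference

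### 6.1 Limits on every weighting scheme

**Theorem 6.1 (Lower bounds).** *For all $\alpha>0$ and $\beta\ge1$:*

*(i) $R_n^{\rm all}\ge c\,\rho_n(q-1)$.*

*(ii) If $K\ge2$, then $R_n^{\rm des}\ge c\,\rho_n(q)$.*

*Both bounds hold in the submodel with binary outcomes and $f\ge1/2$ everywhere.*

*Proof Sketch.* For (ii), we construct one random design and a fixed number of responses. Selected partial derivatives of these responses sum to a constant of order $\rho_n(q)$ at every point. A design rule must give all the responses the same weights, so one of the weighted effects is of that order. Each response is nevertheless hard to distinguish from its negative. Part (i) uses the same construction with tubes in place of cubes. See Appendix A.6–A.8. □

### 6.2 Attaining the limits

**Theorem 6.2 (Upper bounds).** *Let $p\in\{q-1,q\}$, and suppose that $2s>p$ or $\alpha\ge\beta$. For the estimator of Algorithm 1, there is a probability density $\omega$ such that*

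$$\sup_{P\in\mathcal P}\big(E|\hat\theta-\theta_\omega|^2\big)^{1/2}\le\begin{cases}Cn^{-1/2},&2s>p,\\ C(\log n)^C\rho_n(p),&2s\le p.\end{cases}$$

*If $p=q$, then $\omega=\phi$. If $p=q-1$, then $\omega$ depends only on $(f,m,\hat f)$ and satisfies*

$$|\omega-\phi|\le\delta_n\phi,\qquad \delta_n\lessapprox n^{-\alpha/(2\alpha+q)}.\tag{6}$$

*If in addition $K=1$, then $\omega$ can be chosen not to depend on $m$.*

*Proof Sketch.* Each $\hat\theta_k(T)$ has a bias of the form treated in Lemma 3.2. The min–max inherits the bias bound of the flattest direction. Lemma 3.1 absorbs the part proportional to $V_*$ into the weights. See Appendix A.3–A.4. □

The two theorems together give the main result.

**Corollary 6.3 (Minimax rates).** *Define $p$ by the following table.*

| | $R_n^{\rm des}$ | $R_n^{\rm all}$ |
|---|---|---|
| $K=1$ | $p=q-1$ | $p=q-1$ |
| $K\ge2$ | $p=q$ | $p=q-1$ |

*The risk is of exact order $n^{-1/2}$ if $2s>p$, and polynomially larger if $2s<p$. Whenever $\alpha\ge\beta$, it equals $\rho_n(p)$ up to a power of $\log n$.*

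For example, take $\alpha=\beta=1$ with two doses and three covariates. Every design rule has error at least of order $n^{-4/9}$, whereas (5) attains $n^{-1/2}$ up to logarithms.

### 6.3 Root-$n$ inference

**Theorem 6.4 (Central limit theorem).** *Let $2s>q-1$ and $p=q-1$. With $\omega$ as in Theorem 6.2, uniformly over $\mathcal P$,*

$$\sqrt n(\hat\theta-\theta_\omega)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(Y_i,X_i)+o_P(1).$$

*Let $\hat\Sigma$ be the sample second moment of (1) evaluated at $(\hat f,\hat m)$. It is uniformly consistent for $\Sigma=E[\varphi\varphi^\top]$. The Wald ellipsoid based on $(\hat\theta,\hat\Sigma)$ has asymptotically exact coverage of $\theta_\omega$, uniformly over laws whose $\Sigma$ has smallest eigenvalue bounded away from zero.*

The reference population can also be the observed one, with $\phi$ acting as a taper.

**Corollary 6.5 (Tapered average partial effect).** *Suppose also that $\alpha>1$. Run the algorithm with $\hat\phi=\phi\hat f/\int\phi\hat f$ in place of $\phi$. Then (6) and Theorem 6.4 hold with $\phi$ replaced by $\phi_f=\phi f/\int\phi f$, and with $\hat\Sigma$ computed from $\hat\phi$.*

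Both results are proved in Appendix A.5.

**Remark 6.1 (What the intervals cover).** The target is $\theta_\omega$, which does not depend on the outcome noise. It can differ from $\theta_\phi$ by more than $n^{-1/2}$. By Theorem 6.1(ii), this is unavoidable when $K\ge2$ and $2s<q$. However, (6) gives

$$|e^\top(\theta_\omega-\theta_\phi)|\le\delta_nV(e)\quad\text{for every unit vector }e.$$

Each contrast thus moves by a vanishing fraction of *its own* heterogeneity. A contrast with a constant effect does not move, however heterogeneous the other effects are.

## 7 Conclusion

Choosing the target population through the propensity score is the standard response to a difficult estimation problem. For one dose, a suitable choice removes a dimension. For a joint comparison of several doses, no such choice does. A vanishing, response-dependent change of weights removes that dimension after all, and no weights can remove more.

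Some questions remain. We do not determine the rate when both $\alpha<\beta$ and $2s\le p$, nor the exact logarithmic factors when $2s\le p$. The estimator uses known smoothness orders and a net whose size is exponential in $K$. Its finite-sample performance has not been studied.

# Appendix

## A Proofs of Main and Auxiliary Results

### A.1 Preliminaries

The upper bounds use function values only within distance $Cr$ of the support of $\phi$. Fix a cutoff in $C_c^\infty(U)$ equal to one on a neighborhood of that support. Norms of nuisance functions and their estimates are taken after multiplication by this cutoff.

We use the interpolation inequality for Hölder norms and the standard bounds

$$\|Q_hg\|_\infty\le Ch^t\|g\|_{C^t}\quad(t\le N),\qquad \|g_1g_2\|_{C^t}\le C\big(\|g_1\|_{C^t}\|g_2\|_\infty+\|g_1\|_\infty\|g_2\|_{C^t}\big).$$

The operator $Q_h$ is self-adjoint. Hence, if $\mathcal R$ is convolution with a measure of total variation at most $C$,

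$$\Big|\int g_1\,\mathcal RQ_h^2g_2\Big|=\Big|\int(Q_hg_1)(\mathcal RQ_hg_2)\Big|\le Ch^s\|g_1\|_{C^\alpha}\|g_2\|_{C^\beta}.\tag{A.1}$$

*Smoothers.* The kernels of $A_{h_1}$ and $S_eA_h$ have $L_1$ norm at most $C$ and supremum at most $C/v$. Expanding (2) shows that each $T$ has an even kernel $t_T$, supported in a ball of radius $Cr$, with

$$\|t_T\|_1\le C,\qquad\|t_T\|_\infty\le C/v.\tag{A.2}$$

Its Lipschitz constant is polynomial in $n$.

We apply the inequalities of Hoeffding and Bernstein at failure probability $e^{-\log^2n}$. Union bounds then cover all pairs in $\mathcal E$, and polynomial grids give uniformity in $x$. Every estimator in Theorem 6.2 is bounded by a power of $n$, so negligible events do not affect its risk bound.

*Pilots.* Let $\Delta=1-f/\hat f$ and $u=m-\hat m$. Given the pilot fold, $\hat\Delta_j$ has mean $\Delta\,dx$.

By Bernstein's inequality, the order-$j$ derivatives of the centered kernel averages in Step 1 are uniformly $\widetilde O(H^{-j}(nH^q)^{-1/2})=\widetilde O(H^{\alpha-j})$. Adding the kernel bias and interpolating shows that, outside a negligible event, the truncation of $\hat f$ is inactive on the support of the cutoff and

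$$\|\Delta\|_{C^t}\lessapprox H^{\alpha-t}\quad(0\le t\le\alpha),\qquad \|u\|_\infty\lessapprox H^{\alpha\wedge\beta},\qquad\|\hat m\|_{C^N}\lessapprox H^{-N}.\tag{A.3}$$

If $\alpha\ge\beta$, then $fm\in C^\beta$, and the same argument gives $\|u\|_{C^\beta}\lessapprox1$. We condition throughout on a pilot fold with these properties.

*Reference weights.* The map $z\mapsto z(1+\log^2z)$ is increasing. Assumption 2.3 therefore gives the first of the following bounds, and the other two are immediate:

$$|\nabla\phi|\le C(\log n)^2\bar\phi,\qquad\|\gamma\|_\infty\le C,\qquad\|\gamma\|_{C^t}\lessapprox H^{-t}\quad(0\le t\le\alpha).\tag{A.4}$$

In particular,

$$\bar\phi(x+z)\le C\bar\phi(x)\quad\text{whenever }|z|\le Cr.\tag{A.5}$$

Apart from being a probability density with the stated support, $\phi$ enters Appendix A.2–A.4 only through (A.4).

### A.2 Proof of Lemma 3.2

Part (i) is (A.1) with bandwidth $h_1$.

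For (ii), put $\mathcal R=Q_{h_1}^2(I-S_{e'}A_h)$. Then

$$I-T_{ee'}=\mathcal RQ_h^2+\mathcal RA_h(I-S_e).$$

By (A.1), the first term contributes $\widetilde O(h^s)=\widetilde O(v^{s/(q-1)})$. For the second, the fundamental theorem of calculus gives $(I-S_e)m=r\widetilde S_e\partial_em$, where

$$\widetilde S_eg(x)=-\int_{-1/2}^{1/2}\mathrm{sign}(t)\big(\tfrac12-|t|\big)g(x+rte)\,dt .$$

Its contribution is therefore $\int G\,\partial_em$, with $G=r\widetilde S_e^{\,*}A_h\mathcal R\Gamma$ and $*$ denoting the adjoint. Since $\widetilde S_e$ annihilates constants, $\int G=0$. The convolution measures have bounded total variation and are supported within radius $Cr$. Thus (A.5) gives $|G|\le Cr\delta\bar\phi\le\delta\bar\phi$.

For (iii), we have

$$\Big|\int G\,\partial_em\Big|=\Big|\int G(\partial_em-e^\top\theta_\phi)\Big|\le\delta V(e)+C/n .$$

Since $T_{ee'}=T_{e'e}$, the whole argument also applies with $e'$ in place of $e$. □

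### A.3 A uniform expansion

Write $\rho=\rho_n(p)$.

**Lemma A.1.** *Outside a negligible event, simultaneously for all smoothers $T$ used by the algorithm,*

$$\hat\theta_k(T)=\theta_{\phi,k}-\int\Gamma_{k,T}(I-T)m+Z_k+\mathrm{Rem}_k(T).\tag{A.6}$$

*The function $\Gamma_{k,T}$ is determined by $(f,\hat f)$ and satisfies the hypotheses of Lemma 3.2 with a deterministic $\delta\lessapprox H^\alpha$. The variable $Z_k$ does not depend on $T$. Moreover:*

- *In Regime A, $Z_k=\mathbb P_0[\gamma(Y-m)/\hat f]$ and $|\mathrm{Rem}_k(T)|\le n^{-1/2-c}$.*
- *In Regime B, $EZ_k^2\lessapprox\rho^2$ and $\mathrm{Rem}_k(T)=\widetilde O(\rho)$.*

**Proof in Regime A.**

*Step 1. The corrections contract.* Condition on the folds preceding $j$. The mean of $\gamma_{j+1}(x)$ is $T(\gamma_j\Delta)(x)$. By (A.2), the summands of its empirical part are bounded by $C\|\gamma_j\|_\infty/v$ and have variance at most $C\|\gamma_j\|_\infty^2/v$. Bernstein's inequality gives

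$$\|\gamma_{j+1}\|_\infty\lessapprox\big(H^\alpha+(nv)^{-1/2}\big)\|\gamma_j\|_\infty .$$

Hence $\|\gamma_j\|_\infty\lessapprox n^{-j\epsilon/2}$.

*Step 2. Telescoping.* Let $g=(I-T)m$, so that $\|g\|_\infty\le Ch_1^\beta$. Self-adjointness of $T$ gives

$$\mathbb P_j[\gamma_jm/\hat f]=\int\gamma_jm-\int\gamma_{j+1}m-\int\gamma_jg\,d\hat\Delta_j .$$

Summing over $j$ and using $\int\gamma m=\theta_{\phi,k}$,

$$\hat\theta_k(T)=\theta_{\phi,k}-\int\gamma_{J+1}m-\sum_{j=0}^J\int\gamma_jg\,d\hat\Delta_j+\sum_{j=0}^J\mathbb P_j[\gamma_j(Y-m)/\hat f].$$

The second term is $\widetilde O(1/n)$. In the last sum, the term $j=0$ is $Z_k$. The other terms are $\widetilde O(n^{-1/2-\epsilon/2})$ by Hoeffding's inequality, conditionally on the preceding folds.

*Step 3. The bias.* Hoeffding's inequality also gives

$$\int\gamma_jg\,d\hat\Delta_j=\int\gamma_jg\Delta\,dx+\widetilde O(n^{-1/2}\|g\|_\infty).$$

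For $j\ge1$, the integral on the right equals $\int\gamma_{j-1}T(g\Delta)\,d\hat\Delta_{j-1}$. The function $T(g\Delta)$ is fixed given the pilot and is bounded by $C\|g\|_\infty$, so the replacement can be repeated.

After $j+1$ replacements we obtain $\int\bar\gamma_j\Delta g$, where $\bar\gamma_0=\gamma$ and $\bar\gamma_{j+1}=T(\bar\gamma_j\Delta)$. The total error is $\widetilde O(n^{-1/2}h_1^\beta)$.

Take $\Gamma_{k,T}=\sum_{j=0}^J\bar\gamma_j\Delta$. Induction using the product bound and (A.2)–(A.5) gives $\|\bar\gamma_j\Delta\|_{C^\alpha}\lessapprox1$ and $|\bar\gamma_j\Delta|\lessapprox H^\alpha\bar\phi$. Each iteration enlarges the support by at most $Cr$. This proves (A.6).

**Proof in Regime B.**

Here $\rho^2=1/(n^2v)$ and $nv\le1$. Since $\alpha\ge s/2$, $s\ge2$, and $p\ge q-1$,

$$\frac{\alpha}{2\alpha+q}\ge\frac{s}{2(2s+p)},\qquad \frac{s(2s+3p)}{2q(2s+p)}\ge\frac{3s}{2(2s+p)},\qquad\frac sq\ge\frac s{2s+p}.$$

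These inequalities give, respectively,

$$H^\alpha\le\rho^{1/4},\qquad h_1^s\le h_2^s\le\rho^{3/4},\qquad h_3^s\le\rho^{1/2}.\tag{A.7}$$

Let $\nu=(1-\Delta)u$ and $\hat\nu(g)=\mathbb P_0[g(Y-\hat m)/\hat f]$. For a fixed $g$, the mean of $\hat\nu(g)$ is $\int g\nu$. The identity $u=\sum_{j=0}^3\Delta^j\nu+\Delta^4u$ gives

$$\hat\theta_k(T)-\theta_{\phi,k}=\sum_{j=0}^3\Big\{\hat\nu(\gamma_j)-\int\gamma\Delta^j\nu\Big\}-\int\gamma\Delta^4u .$$

Define $Z_k$ as the right side without the term $j=1$, which is the only term involving $T$.

*Step 1. The terms in $Z_k$.* The last integral is $\widetilde O(\rho)$ by (A.7). The term $j=0$ is centered and has variance $O(1/n)$.

For $j=2,3$, each factor satisfies $E[(A_{h_j}\hat\Delta_l)(x)^2]\lessapprox(nh_j^q)^{-1}$, and the factors are independent. Therefore

$$E\Big(\hat\nu(\gamma_j)-\int\gamma_j\nu\Big)^2\lessapprox n^{-1}(nh_j^q)^{-j}\le\rho^2 .$$

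In $\int\gamma_j\nu$, replace the factors by their mean $A_{h_j}\Delta$, one at a time. Let $\Pi$ be the product of the other factors at a given replacement. The error is a centered fold average of $A_{h_j}(\gamma\nu\Pi)/\hat f$. Its second moment is $\widetilde O(n^{-1}(nh_j^q)^{-(j-1)})=\widetilde O(\rho^2)$.

The remaining bias is

$$\int\gamma\nu\{(A_{h_j}\Delta)^j-\Delta^j\}=-\int(Q_{h_j}^2\Delta)\,\gamma\nu\sum_{l=0}^{j-1}\Delta^l(A_{h_j}\Delta)^{j-1-l}.$$

Up to logarithms, $\gamma$, $\nu$, and $\Delta$ are bounded by $1$, $H^\beta$, and $H^\alpha$, and their $C^\beta$ norms are at most $H^{-\beta}$ times these bounds. The function $A_{h_j}\Delta$ obeys the same bounds as $\Delta$. The multiplier of $Q_{h_j}^2\Delta$ thus has $C^\beta$ norm $\widetilde O(H^{(j-1)\alpha})$. By (A.1) and (A.7), the bias is $\widetilde O(h_j^sH^{(j-1)\alpha})=\widetilde O(\rho)$. This proves $EZ_k^2\lessapprox\rho^2$.

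*Step 2. Fluctuation of the term $j=1$.* By (A.2), $\|\gamma_1\|_1\le C$. Bernstein's inequality gives $\|\gamma_1\|_\infty\lessapprox1/(nv)$, and hence $\|\gamma_1\|_2^2\lessapprox1/(nv)$. A second application, on fold $0$, gives

$$\hat\nu(\gamma_1)=\int\gamma_1\nu+\widetilde O(\rho+\rho^2).$$

By Hoeffding's inequality,

$$\int\gamma_1\nu=\int\gamma\,(T\nu)\,d\hat\Delta_1=\int\gamma\Delta\,T\nu+\widetilde O(n^{-1/2}).$$

These bounds hold for all $T$ simultaneously.

*Step 3. Bias of the term $j=1$.* What remains is $-\int\gamma\Delta(I-T)\nu$, where $\nu=m-\hat m-\Delta u$. The operator $I-T$ contains the factor $Q_{h_1}^2$.

The contribution of $\hat m$ is therefore $\widetilde O((h_1/H)^N)$. This is $O(1/n)$ for large $N$, because $h_1\le n^{-1/q}$ and $H=n^{-1/(2\alpha+q)}$. Since $\|\Delta u\|_{C^\beta}\lessapprox H^\alpha$, the contribution of $\Delta u$ is $\widetilde O(h_1^sH^\alpha)=\widetilde O(\rho)$. The contribution of $m$ is the bias in (A.6), with $\Gamma_{k,T}=\gamma\Delta$. By (A.3) and (A.4), this function has the required properties. □

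### A.4 Proof of Theorem 6.2

The quantity $v^{s/p}$ is at most $n^{-1/2-c}$ in Regime A and equals $\rho$ in Regime B. For $p=q$, the theorem follows from Lemmas A.1 and 3.2(i).

Let $p=q-1$. Denote the bias in (A.6) by $B_k(e,e')$, and put $B_k=\min_e\max_{e'}B_k(e,e')$. The min–max commutes with adding a constant and is 1-Lipschitz in the supremum norm. Hence

$$|\hat\theta_k-\theta_{\phi,k}-B_k-Z_k|\le\max_T|\mathrm{Rem}_k(T)|.\tag{A.8}$$

Because $V$ is Lipschitz, some $e_*\in\mathcal E$ has $V(e_*)\le V_*+C/n$. Moreover,

$$\min_eB_k(e,e_*)\le B_k\le\max_{e'}B_k(e_*,e').$$

Lemma 3.2(iii) applies to both ends. The vector $B=(B_k)$ therefore satisfies

$$|B|\le\sqrt K\delta V_*+\widetilde O(v^{s/p}+n^{-1}).$$

Let $b$ be the projection of $B$ onto the ball of radius $\sqrt K\delta V_*$. Lemma 3.1 gives a density $\omega$ with $\theta_\omega=\theta_\phi+b$ and $|\omega-\phi|\le2\sqrt K\delta\phi$. It depends only on $(f,m,\hat f)$. By (A.8), outside a negligible event,

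$$|\hat\theta-\theta_\omega-Z|\le\sqrt K\max_{k,T}|\mathrm{Rem}_k(T)|+\widetilde O(v^{s/p}+n^{-1}).\tag{A.9}$$

The risk bounds follow from Lemma A.1, together with $E|Z|^2\le C/n$ in Regime A.

If $K=1$, there is only one smoother, since $S_e=S_{-e}$. Take $G$ from Lemma 3.2(ii) with $e=1$, and clip it pointwise to $[-\delta\phi,\delta\phi]$ to obtain $G'$. Then $|G-G'|\le1/n$ and $\int G'=O(1/n)$. The density $\omega=(\phi-G')/(1-\int G')$ satisfies (6) and (A.9). It is determined by $(f,\hat f)$, so it is a design rule. □

### A.5 Proofs of Theorem 6.4 and Corollary 6.5

In Regime A, (A.9) gives $\hat\theta-\theta_\omega=Z+o_P(n^{-1/2})$. Replacing $\hat f$ by $f$ in $Z$ changes it by a conditionally centered average with variance $o(1/n)$. Fold $0$ contains $n-o(n)$ observations, so passing to the full sample also changes it by $o_P(n^{-1/2})$. This proves the expansion.

The scores are uniformly bounded, and $(\hat f,\hat m)$ is uniformly consistent on the support of $\phi$. Hence $\hat\Sigma$ is uniformly consistent. The Lindeberg theorem, applied along arbitrary sequences of laws with the stated eigenvalue bound, gives uniform coverage.

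For the corollary, $\alpha>1$ and the pilot bounds imply that $\nabla\hat f-\nabla f\to0$ uniformly on the support of $\phi$. They also give $\|\hat f\|_{C^{t+1}}\lessapprox H^{-t}$ for $0\le t\le\alpha$. Thus $\hat\phi$ satisfies (A.4). It is fixed given the pilot, so the preceding proofs apply to it.

Finally, $|\hat\phi-\phi_f|\lessapprox H^\alpha\phi_f$ and $\|\nabla\hat\phi-\nabla\phi_f\|_\infty\to0$. The first fact transfers (6) to $\phi_f$. The second transfers the influence function and the variance estimator. □

### A.6 A common construction for the lower bounds

The bound $cn^{-1/2}$ follows from Le Cam's two-point method with $f=1$, $Y\in\{-1,1\}$, and $m=\pm cn^{-1/2}x_1$. We may therefore assume $2s<p$, where $p=q-1$ for part (i) and $p=q$ for part (ii). For a small constant $\eta>0$, set

$$h=n^{-2/(2s+p)},\qquad a=\eta h^\alpha,\qquad b=\eta h^\beta .$$

Then $nh^p\le1$ and $ab=\eta^2\rho_n(p)$. Constants $C$ below do not depend on $\eta$.

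*Cells.* Let $z=(x_2,\dots,x_q)$ in part (i) and $z=x$ in part (ii). Choose a nonnegative $\zeta\in C_c^\infty((-1,1)^p)$ whose integer translates sum to one. Choose $\bar\zeta\in C_c^\infty((-2,2)^p)$ equal to one on $[-1,1]^p$.

Cell $j\in\mathbb Z^p$ is the set $\{x\in\mathcal X:z/h-j\in(-2,2)^p\}$. There are $O(h^{-p})$ nonempty cells. Group them into $4^p$ *layers* according to $j$ modulo $4$. Cells in the same layer are disjoint.

*Divergence-free fields.* Let $e_1$ be the first dose direction, and set $\chi_j(x)=x_1\zeta(z/h-j)$. Define $\Psi_j(x)=\Psi(z/h-j)\in\mathbb R^K$, where

$$\Psi=\bar\zeta e_1\ \text{ in part (i)},\qquad \Psi=(\partial_2\sigma,-\partial_1\sigma,0,\dots,0)\ \text{ with }\sigma(y)=y_2\bar\zeta(y)\ \text{ in part (ii)}.$$

In both cases $\Psi_j$ vanishes outside cell $j$, has zero divergence in the doses, and equals $e_1$ wherever $\chi_j\ne0$. The second definition is where $K\ge2$ is used.

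*Priors.* For independent uniform signs $\xi_j$, put

$$F=\prod_j(1+a\xi_j\chi_j),\qquad f=F\Big/\!\int F,\qquad M_j=b\,\Psi_j\,(a\chi_j-\xi_j).$$

Let $m^{\ell k}$ be the $k$th coordinate of the sum of the $M_j$ over layer $\ell$. Since $\sum_jM_j=ab\,x_1e_1-b\sum_j\xi_j\Psi_j$,

$$\sum_{\ell}\sum_k\partial_km^{\ell k}(x)=ab\qquad\text{for every }x\in\mathcal X.\tag{A.10}$$

Only $k=1$ contributes in part (i), and only $k=1,2$ in part (ii).

The cells have bounded overlap, so $\|F-1\|_{C^\alpha}\le C\eta$ and $\|m^{\ell k}\|_{C^\beta}\le C\eta$. Take $Y\in\{-1,1\}$. For small $\eta$, the density $f$ together with any signed sum of the $m^{\ell k}$ defines a law in $\mathcal P$, with $f,F\ge1/2$ and $|m|\le1/2$.

*Poisson sampling.* Observe a Poisson process of locations with intensity $4nF$. Mark each point with its outcome and an independent uniform label. Apply the estimator and the weighting rule to the $n$ points with the smallest labels. If there are fewer than $n$ points, use the estimate zero and uniform weights. This increases the maximal squared risk by at most $Ce^{-cn}$, so it suffices to work in this experiment.

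**Lemma A.2 (Flipping one layer).** *Fix $(\ell,k)$ and all signs outside layer $\ell$. Let $m^\circ$ depend only on those signs, with $|m^\circ|\le1/2$. After averaging over the signs in layer $\ell$, the laws of the data under $m^\circ+m^{\ell k}$ and $m^\circ-m^{\ell k}$ are within $C\eta^2$ in total variation.*

*Proof.* Let $F^\circ$ be the product of the factors of $F$ outside the layer. The key identity is

$$(1+a\xi_j\chi_j)(a\chi_j-\xi_j)=-\xi_j(1-a^2\chi_j^2).$$

It shows that the intensity of $(x,y)$ in cell $j$ is $\lambda\{1+\xi_j(g_1\pm g_2)\}$, where

$$\lambda=2nF^\circ(1+ym^\circ),\qquad g_1=a\chi_j,\qquad g_2=-\frac{yb\,\Psi_{j,k}(1-a^2\chi_j^2)}{1+ym^\circ}.$$

Here $|g_1|\le a$ and $|g_2|\le Cb$. The $\lambda$-mass of the cell is $\Lambda\le Cnh^p\le C$. Both mixtures factor over the cells of the layer, and they agree elsewhere.

Suppose the cell contains the points $(x_i,y_i)$, $i\le N_j$. For $|t_1|,|t_2|\le1$, write $g_t=t_1g_1+t_2g_2$ and define

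$$\mathcal L(t_1,t_2)=\frac12\sum_{\xi=\pm1}e^{-\xi\int g_t\,d\lambda}\prod_{i\le N_j}\{1+\xi g_t(x_i,y_i)\}.$$

The two likelihood ratios relative to intensity $\lambda$ are $\mathcal L(1,\pm1)$. Since $\mathcal L(t_1,t_2)=\mathcal L(-t_1,-t_2)$,

$$\mathcal L(1,1)-\mathcal L(1,-1)=\frac12\iint_{[-1,1]^2}\partial_1\partial_2\mathcal L .$$

Using $|g_t|\le1/2$, differentiation gives

$$|\partial_1\partial_2\mathcal L|\le Cab\,(3/2)^{N_j}\{\Lambda^2+N_j\Lambda+N_j(N_j-1)\},\qquad\mathcal L\ge c\,2^{-N_j}.$$

With $N_j\sim\mathrm{Poisson}(\Lambda)$, the chi-squared divergence in the cell is therefore at most

$$Ca^2b^2\,E\big[(9/2)^{N_j}\{\Lambda^2+N_j\Lambda+N_j(N_j-1)\}^2\big]\le Ca^2b^2\Lambda^2 .$$

Summing over cells bounds the Kullback–Leibler divergence by $C\eta^4n^2h^{2s+p}=C\eta^4$. Pinsker's inequality completes the proof. □

### A.7 Proof of Theorem 6.1(i)

Consider the two priors $m=\pm\sum_\ell m^{\ell1}$. By (A.10), every member of $\mathcal C(m)$ has first coordinate $\pm ab$.

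Pass from one prior to the other by flipping one layer at a time. At each step, apply Lemma A.2 conditionally on the other signs and then average over them. The two mixtures are thus within $C\eta^2$ in total variation.

For small $\eta$, the sign of $\hat\theta_1$ is wrong with probability at least $1/4$ under one of the priors. On that event, $\mathrm{dist}(\hat\theta,\mathcal C(m))\ge ab$. Hence $R_n^{\rm all}\ge c\rho_n(q-1)$. □

### A.8 Proof of Theorem 6.1(ii)

Fix a design rule and an estimator whose maximal root mean squared error in the Poisson experiment is $R$. Define

$$\Theta_{\ell k}=\int\partial_km^{\ell k}\,d\omega_n,\qquad \tau=\frac{ab}{2\cdot4^q}.$$

These variables are functions of the signs, locations, and labels. Their joint law does not depend on which response generates the outcomes. The weights have total mass one, so (A.10) gives $\sum_{\ell}\sum_{k\le2}\Theta_{\ell k}=ab$. Consequently,

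$$\sum_{\ell}\sum_{k\le2}\Pr(\Theta_{\ell k}\ge\tau)\ge1.\tag{A.11}$$

Fix $(\ell,k)$ and write $\Theta=\Theta_{\ell k}$. Let $\mathbb Q_\pm$ be the joint law of signs and data when $m=\pm m^{\ell k}$. Under $\mathbb Q_\pm$, the $k$th coordinate of the target is $\pm\Theta$.

Let $\mathcal G$ be generated by the locations, the labels, and the signs outside layer $\ell$. Put $\bar\Theta=E[\Theta\mid\mathcal G]$, which is the same function under both laws.

*Step 1. An estimable target is nearly $\mathcal G$-measurable.* The Poisson likelihood factors over the disjoint cells of the layer. The signs in the layer are therefore independent given $\mathcal G$.

Choose $\pi=Cb\ge\|m^{\ell k}\|_\infty$, and generate the outcomes under $\mathbb Q_+$ in two stages. First declare each point *informative* with probability $\pi$, independently of everything else. Then draw its outcome with mean $m^{\ell k}(X)/\pi$ if it is informative, and with mean zero otherwise.

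Let $\mathcal S$ be the set of cells in the layer that contain an informative point. Given $\mathcal G$, this set is independent of the signs. Given $(\mathcal G,\mathcal S,\xi_{\mathcal S})$, the outcomes carry no information about the remaining signs.

Let $\Omega\in\mathcal G$ be the event that every cell contains at most $1/(2\pi)$ points. The cell counts have bounded Poisson means and $1/\pi$ grows polynomially, so $\Pr(\Omega)\to1$. On $\Omega$, each cell belongs to $\mathcal S$ with conditional probability at most $1/2$.

Now use the orthogonal Hoeffding decomposition in the independent signs, conditionally on $\mathcal G$ (Efron and Stein, 1981):

$$\Theta-\bar\Theta=\sum_{I\ne\emptyset}\Theta_I .$$

Conditioning on $\xi_{\mathcal S}$ retains exactly the terms with $I\subseteq\mathcal S$. On $\Omega$ it follows that

$$E_+[(\hat\theta_k-\Theta)^2\mid\mathcal G]\ \ge\ \sum_{I\ne\emptyset}\Pr(I\not\subseteq\mathcal S\mid\mathcal G)\,E[\Theta_I^2\mid\mathcal G]\ \ge\ \tfrac12\mathrm{Var}(\Theta\mid\mathcal G).$$

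Thus $E[\mathbf 1_\Omega(\Theta-\bar\Theta)^2]\le2R^2$.

*Step 2. Testing.* By Step 1 and Markov's inequality, under $\mathbb Q_\pm$ the two bounds

$$|\Theta-\bar\Theta|\le\tau/4,\qquad|\hat\theta_k\mp\Theta|\le\tau/4$$

hold together except with probability $48R^2/\tau^2+o(1)$.

Consider the event $\mathcal A=\{\bar\Theta\ge3\tau/4,\ \hat\theta_k>0\}$. When the two bounds hold under $\mathbb Q_+$, the inequality $\Theta\ge\tau$ implies $\mathcal A$. When they hold under $\mathbb Q_-$, the event $\mathcal A$ cannot occur.

This event depends only on the data and the signs outside the layer. Lemma A.2, with $m^\circ=0$, gives $|\mathbb Q_+(\mathcal A)-\mathbb Q_-(\mathcal A)|\le C\eta^2$. Hence

$$\Pr(\Theta_{\ell k}\ge\tau)\le96R^2/\tau^2+C\eta^2+o(1).$$

Sum over the $2\cdot4^q$ pairs $(\ell,k)$ and compare with (A.11). For a sufficiently small fixed $\eta$, this forces $R\ge c\tau$. The constant does not depend on the rule or the estimator, and $\tau$ is a constant multiple of $\rho_n(q)$. Therefore $R_n^{\rm des}\ge c\rho_n(q)$. □
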